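# One-Shot Federated Learning under Arbitrary Heterogeneity Is Characterized by the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Gradient-free federated methods answer a query by combining scores that clients compute from their own data. It has not been known which learning problems such methods can solve when the client distributions are unrelated.

**Objectives:** Characterize these problems and determine the best possible learning rate.

**Methods:** Clients organize their data in a hierarchy of cells fixed by the hypothesis class, which lets them agree on a partition without interacting. The converse results use Ramsey's theorem and incidences of affine subspaces.

**Results:** For a binary hypothesis class, four properties are equivalent:

1. It has finite Littlestone dimension.
2. It can be learned from arbitrarily heterogeneous clients with a bounded number of bits, in any number of rounds.
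3. It can be learned from such clients by adding one real score per client.
4. It can be learned from such clients by adding one bounded, differentially private integer per client.

If the dual Littlestone dimension is $\ell$, a one-shot protocol has excess risk $\widetilde O(N^{-1/(\ell+2)})$ on $N$ examples. For every odd $\ell\ge3$, some class of dual dimension at most $\ell$ forces risk $\Omega(N^{-1/(\ell-1)})$, even with two clients, noiseless labels and interaction.

**Conclusions:** Heterogeneity reduces the classes learnable from short summaries to exactly the privately learnable ones. The dual Littlestone dimension governs the rate as the Euclidean dimension does in nonparametric statistics.

## 1 Introduction

Kumar et al. [1] propose a form of federated learning (FL) in which no gradients are exchanged. Given a query, each client computes one scalar per class, and the server returns the class with the smallest scalar. They aim for a guarantee that holds however the data are divided among the clients, together with differential privacy and inexpensive encrypted inference. This paper determines when that aim can be achieved, by any choice of scores.

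### 1.1 Requirements

We formalize the five requirements of [1] as follows.

- **R1 (Arbitrary Heterogeneity):** No relation between the client distributions is assumed.
- **R2 (Distribution-Free Guarantee):** The risk approaches that of the best hypothesis in a given class, uniformly over all distributions.
- **R3 (One Short Message):** Each client sends a single message, ideally a scalar.
- **R4 (Privacy):** Everything a client releases is differentially private, for any number of queries.
- **R5 (Simple Aggregation):** The server uses a few integer operations.

**Problem Setting and Scope.** We study binary classification on a fixed feature space and do not restrict local computation. Message lengths may depend on the class, the accuracy and the sample size, but not on the distribution. For real-valued scores we allow unlimited precision and restrict the aggregation rule instead.

### 1.2 State of the Art

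#### 1.2.1 Communication Efficiency and Heterogeneity

Combining local predictors is a basic form of one-shot FL [2]. For identically distributed clients, averaging can be minimax optimal [3], and about one bit per client and query gives consistency [4]. Under heterogeneity, guarantees are available for special problems such as ridge regression, which has additive sufficient statistics [5].

The closest model to ours is Goldberg's [6]. Two learners each see one class of a noiseless problem, and their real scores are compared. He gives algorithms for particular classes, including parities and halfplanes. General results on distributed classification [7, 8] let the parties transmit raw examples.

#### 1.2.2 Differentially Private and Secure Learning

The Littlestone dimension characterizes online learning [9] and centralized private learning [10, 11]. For the latter, polynomial [12] and now nearly linear [14] sample bounds are known. It also characterizes private query release [12, 13]. Feldman and Xiao [15] relate pure privacy to the one-way communication cost of evaluating a hypothesis. Sums of bounded integers can be aggregated securely [20].

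### 1.3 Research Gap

None of these results identifies the classes for which R1–R3 can be met. The analysis in [1] does not do so either. Its Theorem 2 asserts convergence to the regression function at rate $N^{-1/2}$ for every feature map. For a constant feature map, however, the estimator is the empirical class frequency, so the assertion fails for every nonconstant regression function. The operator inverted in that proof has rank one.

### 1.4 Contributions

**Characterization.** Requirements R1–R5 can be met together if and only if the Littlestone dimension is finite (Theorem 7). When it is infinite, R1 and R2 already fail for every interactive protocol of bounded length and for every sum or minimum of real scores. Thus interaction does not enlarge the family of learnable classes, and privacy does not shrink it.

**The Learning Rate.** One-shot protocols reach excess risk $\alpha$ with $\widetilde O(\alpha^{-(\ell+2)})$ examples, for a fixed class and number of clients (Theorem 2). For odd $\ell\ge3$, some classes require $(18\alpha)^{-(\ell-1)}$ examples, even with interaction (Theorem 6). In particular, the rate $N^{-1/2}$ is unattainable in general.

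**A Minimum Rule with a Guarantee.** For noiseless labels, the aggregation rule of [1] attains the same upper bound with suitable scores in $\{0,\dots,\ell+1\}$ (Theorem 1).

### 1.5 The Proposed Framework

Step 1 builds a hierarchy of cells in which every hypothesis is constant on each cell, except on one cell of the next depth. Steps 2–4 turn this property into three protocols, and Step 5 adds privacy. Steps 6 and 7 prove the converse results.

### 1.6 Novelty

Several ingredients are borrowed. Splitting along the side of smaller rank comes from Littlestone's algorithm [9] and from stable regularity [16]. Identifying a set by its majority function and choosing a scale at random have counterparts in [12]. Our use of Ramsey's theorem follows [10], and the Hilbert-matrix test for triangular matrices goes back to [19].

To our knowledge, the characterization and both rate bounds are new. So are the two main devices behind the characterization: making silent clients with different distributions agree on a partition, and reducing sums of unbounded real scores to a six-bit protocol.

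### 1.7 Organization

Section 2 gives the model and the cited results. Section 3 develops the framework, and Section 4 concludes. The longer proofs are in Appendices A–D.

## 2 Mathematical Prerequisites

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}0=-1$. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a nonempty hypothesis class. To avoid questions of measurability, $\mathcal X$ and $\mathcal H$ are countable. The lower bounds use finitely supported distributions and do not need this convention.

### 2.2 Heterogeneously Distributed Data Setting

A *federation* is any distribution $\mathbb P$ on $\mathcal X\times\{\pm1\}\times[Q]$. We draw $N$ independent triples $(x^i,y^i,q^i)$. Client $q$ receives the list $\mathcal D_q$ of examples $(x^i,y^i)$ with $q^i=q$.

A fresh example $(x,y)$ supplies the query $x$. The *risk* of a prediction $\widehat y$ is $R=\Pr(\widehat y\ne y)$, taken over all randomness. The *excess risk* is $R-\inf_{h\in\mathcal H}R(h)$. The federation is *separable* if $R(h)=0$ for some $h\in\mathcal H$. We write $\operatorname{err}(f)$ for the number of errors of a classifier $f$ on all lists together.

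### 2.3 Definitions

All parties see $x$ and a shared random variable $\omega$ that is independent of the data. Except where privacy is concerned, private coins are included in $\omega$.

- In a **finite protocol**, the clients take turns writing on a public board, at most $B<\infty$ bits in total. The board, $x$ and $\omega$ determine the next speaker and the output. The protocol is **one-shot** if each client writes one message that depends only on $\mathcal D_q$, $x$ and $\omega$.
- In an **additive protocol**, $\widehat y=\operatorname{sgn}\sum_q s_q(\mathcal D_q,x,\omega)$ for arbitrary real functions $s_q$.
- In a **minimum protocol**, client $q$ computes real scores $\mathcal T_{q,+1}$ and $\mathcal T_{q,-1}$. The output is $+1$ exactly when $\min_q\mathcal T_{q,+1}<\min_q\mathcal T_{q,-1}$. Up to ties, this is the rule of [1].

A one-shot protocol is **$(\epsilon,\delta)$-private** if, for every $\omega$, each client's entire map from queries to messages is $(\epsilon,\delta)$-differentially private with respect to adding, removing or replacing one of its examples.

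A family of protocols **learns** $\mathcal H$ if, for all $Q$ and $\alpha>0$, some $N$ and some protocol in the family give excess risk at most $\alpha$ for every federation.

**Remark 1 (Minimum Protocols on Finite Domains).** Fix $N$, $\omega$ and a finite subset of $\mathcal X$. Replace the finitely many possible scores of a minimum protocol by their ranks $r_{q,\pm1}$ in a common ordering. The additive scores
$$s_q=(2Q)^{-2r_{q,+1}}-(2Q)^{1-2r_{q,-1}}$$
then give the same output. Our lower bounds for additive protocols use finite domains that do not depend on the protocol, so they also apply to minimum protocols.

### 2.4 Littlestone Dimension

Define the rank of $A\subseteq\mathcal X$ as follows. The empty set has rank $-1$, and every other set has rank at least $0$. For $r\ge0$, the rank of $A$ is at least $r+1$ if, for some $g\in\mathcal H$, both $A\cap\{g=1\}$ and $A\cap\{g=-1\}$ have rank at least $r$. Rank is monotone under inclusion.

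The *dual Littlestone dimension* $\ell$ is the rank of $\mathcal X$. Exchanging points and hypotheses defines the *Littlestone dimension* $L$. Put $v=\max(1,\operatorname{VC}(\mathcal H))$, which is finite if $L$ is. We use four known results.

**Result 1** (Shelah, Hodges, Bhaskar; see [12, 18]). $L$ is finite if and only if $\ell$ is. If $L=\infty$, then for every $M$ there are points $x_1,\dots,x_M$ and hypotheses $h_1,\dots,h_M$ such that $h_i(x_j)=1$ exactly when $i\le j$.

**Result 2** ([17]). For every $D$ there are at most $(D+1)^L$ deterministic online predictors, seeing only the unlabelled points, with the following property. For every $h\in\mathcal H$ and every sequence of $D$ points, one of them outputs the labels of $h$.

**Result 3** (VC theory; see [21]). The class $\mathcal H$ has at most $(N+1)^v$ patterns on $N$ points. For a class with at most $P$ patterns on any $N$ points, the expected supremum of $|R(f)-\operatorname{err}(f)/N|$ is $O(\sqrt{\log(2P)/N})$. There is also $k=O(v)$ such that every nonempty finite multiset of points contains a $k$-tuple, with repetition allowed, that reproduces the frequency of every set $\{g=1\}$ to within $1/4$.

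**Result 4** ([12, Corollary 1.2], building on [13]). Let a class $\mathcal F$ have finite Littlestone dimension $d$ and dual dimension $d^*$, and let $\beta,\epsilon,\delta\in(0,1)$. There is an $(\epsilon,\delta)$-differentially private algorithm on lists of $\operatorname{poly}(d,d^*,1/\beta,1/\epsilon,\log(1/\delta))$ examples that outputs an estimate in $[0,1]$ of the error frequency of each $f\in\mathcal F$. With probability at least $1-\beta$, all estimates are within $\beta$ of the truth.

## 3 A Framework for One-Shot Federated Learning

In Steps 1–5 we assume $L<\infty$.

### 3.1 Step 1: A Hierarchy of Cells

Let $A\ne\emptyset$ and $g\in\mathcal H$. At least one of the two parts into which $g$ splits $A$ has smaller rank than $A$. Fix, once and for all, a sign $\tau_A(g)$ such that
$$A^g:=\{x\in A: g(x)\ne\tau_A(g)\}$$
has smaller rank than $A$. If $g$ is constant on $A$, then $\tau_A(g)$ must be that constant. Set $\emptyset^g=\emptyset$.

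**Definition 1 (Cells).** The only $0$-cell is $\mathcal X$. The $(j+1)$-cells are the sets $A^g$ with $A$ a $j$-cell and $g\in\mathcal H$. We call $j$ the *depth*.

**Lemma 1 (Properties of Cells).**

(a) *A $j$-cell is an intersection of at most $j$ sets of the form $\{g=b\}$, and all $(\ell+1)$-cells are empty.*

(b) *If $A$ and $A'$ are nonempty $j$-cells with $\tau_A=\tau_{A'}$, then $A\setminus A'$ is covered by at most $j$ cells of depth $j+1$.*

*Proof.* Part (a) follows by induction, since a nonempty $j$-cell has rank at most $\ell-j$. For (b), write $A'=\bigcap_i\{g_i=b_i\}$. Then $b_i=\tau_{A'}(g_i)=\tau_A(g_i)$, so $A\setminus A'\subseteq\bigcup_i A^{g_i}$. ∎

A *decision list* is a sequence of labelled sets ending with $\mathcal X$. It gives $x$ the label of the first set containing $x$. Let $\mathcal L_M$ consist of the lists of at most $M$ sets, each an intersection of at most $\ell+1$ sets $\{g=b\}$. Put
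$$\theta=N^{-1/(\ell+2)},\qquad t_j=N\theta^j,\qquad \Delta=C_0\Big(Q(\ell+2)+\sqrt{(\ell+1)v\log(2N)}\Big)\,N^{-1/(\ell+2)},$$
where $C_0$ is a large absolute constant. For $M\le3\theta^{-\ell}$ we have $M/N\le3\theta^2$, so Result 3 gives
$$\mathbb E\sup_{f\in\mathcal L_M}\Big|R(f)-\frac{\operatorname{err}(f)}N\Big|=O\Big(\theta\sqrt{(\ell+1)v\log(2N)}\Big).\tag{1}$$
When proving a bound of $\Delta$ we may assume $\theta\le1/(2\ell+4)$, since otherwise $\Delta\ge1$.

### 3.2 Step 2: A Minimum Protocol for Separable Data

For each label $c$, client $q$ processes its examples of that label. They are initially unmarked.

1. In stage $j=\ell,\dots,1$, as long as some $j$-cell contains at least $t_j$ unmarked examples, select that cell at depth $j$ and mark them.
2. In stage $0$, if at least $t_1$ examples are unmarked, select $\mathcal X$ at depth $0$ and mark them.
3. Set $\mathcal T_{q,c}(x)=\ell-j$, where $j$ is the largest depth of a selected cell containing $x$. If there is no such cell, set $\mathcal T_{q,c}(x)=\ell+1$.

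**Theorem 1 (Risk of the Minimum Protocol).** *For every separable federation, this protocol has risk at most $\Delta$.*

*Proof.* Let $R(h)=0$, and suppose that the pair $(q,c)$ selects $A$ at depth $j$. Then $A$ contains at least $t_{j+1}$ of its examples that were unmarked at the start of stage $j$. The $(j+1)$-cell $A^h$ contains fewer. Hence $\tau_A(h)=c$.

Consider a misclassified training example with label $c'$, marked in stage $i$. It lies in a cell $A$ selected for the label $-c'$ at some depth $j\ge i$. It therefore lies in $A^h$ and was unmarked at the start of stage $j$. For each $(j,A)$ there are fewer than $Qt_{j+1}$ such examples.

Over all clients, at most $N/t_j=\theta^{-j}$ distinct cells are selected at depth $j$. Fewer than $2Qt_1$ examples are never marked. Thus the classifier $f$ satisfies $\operatorname{err}(f)\le Q(\ell+3)\theta N$.

Order the selected cells by decreasing depth, with negative labels first within a depth, and append $\mathcal X$ with label $-1$. This represents $f$ as a decision list of length at most $3\theta^{-\ell}$. Now apply (1). ∎

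### 3.3 Step 3: A One-Shot Protocol for Arbitrary Data

With noisy labels, the counts of different clients must be added over the same regions. The function $\tau_A$ provides a name for a cell that clients can discover independently.

For each $j\in[\ell]$, fix one *representative* in every family of nonempty $j$-cells that share the same function $\tau$. A client *knows* the pair $(j,A)$, where $A$ is a representative $j$-cell, if some $k$-tuple of its points has strict majority value $\tau_A(g)$ for every $g\in\mathcal H$. Here $k$ is as in Result 3. At most $\ell N^k$ pairs are known in total.

**Clients.** Each client sends the labels of its examples. For each pair $(j,A)$ that it knows, it also sends $j$, a shared random hash of $(j,A)$, and the bits indicating whether $A$ contains each of its points and the query. The hash range is chosen so that a collision has probability at most $1/N$.

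**Server.** An example is *reported* for $(j,A)$ if it lies in $A$ and its owner knows $(j,A)$. All examples are initially unmarked.

1. In stage $j=\ell,\dots,1$, as long as some pair $(j,A)$ has at least $t_j$ unmarked reported examples, append $A$ to a decision list and mark them. They form the *block* of $A$. These choices ignore the query bits.
2. In stage $0$, append $\mathcal X$, with all remaining examples as its block.
3. Label each cell by the majority label of its block, and evaluate the list at the query.

**Theorem 2 (Rate of One-Shot Learning).** *For every federation, this protocol has excess risk at most $\Delta$. For fixed $\mathcal H$, its messages have length polynomial in $N$.*

*Proof.* Assume that no hashes collide. The proof has three parts.

**Part 1.** We show by downward induction that the following holds for $0\le j\le\ell$.

> $(*_j)$ At the start of stage $j$, every $(j+1)$-cell contains at most $2t_{j+1}$ unmarked examples of each client.

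For $j=\ell$ these cells are empty. Assume $(*_j)$ with $j\ge1$. Suppose that, at the start of stage $j$, a $j$-cell $A$ contains more than $8t_{j+1}$ unmarked examples of client $q$. For every $g$, fewer than a quarter of them lie in $A^g$. By Result 3, client $q$ knows $(j,A')$, where $A'$ is the representative of $A$.

At the end of the stage, $A'$ contains fewer than $t_j$ unmarked examples of client $q$. By Lemma 1(b), $A$ then contains fewer than $t_j+2jt_{j+1}$. Both this number and $8t_{j+1}$ are at most $2t_j$, which proves $(*_{j-1})$.

**Part 2.** Call an example *misplaced* if it lies in a listed cell $A$ that precedes the cell of its own block. Let $j$ be the stage of $A$. The example was unmarked when $A$ was appended, so its owner does not know $(j,A)$. By Part 1, each such client had at most $8t_{j+1}$ unmarked examples in $A$. Stage $j$ appends at most $\theta^{-j}$ cells, so at most $8Q\ell\theta N$ examples are misplaced.

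Fix $h\in\mathcal H$. Call an example *exceptional* if it belongs to the block of a cell $A$ and lies in $A^h$. By $(*_j)$, at most $2Q(\ell+1)\theta N$ examples are exceptional.

**Part 3.** On the block of $A$, the majority label makes no more errors than the constant $\tau_A(h)$. That constant agrees with $h$ except on exceptional examples. The list $f$ assigns each example the label of its block unless the example is misplaced. Therefore
$$\operatorname{err}(f)\le\operatorname{err}(h)+10Q(\ell+1)\theta N,\qquad f\in\mathcal L_{\lfloor2\theta^{-\ell}\rfloor}.\tag{2}$$
Take expectations, apply (1), and add $1/N$ for hash collisions. ∎

Inequality (2) holds for arbitrary lists of total length $N$ and any $\theta\le1/(2\ell+4)$.

**Remark 2 (Repeated Queries).** Suppose the server returns the positions and labels of the listed cells once. Every later query can then be answered by the minimum rule. The score $\mathcal T_{q,c}(x)$ is the first position of a cell with label $c$ that contains $x$ and is either $\mathcal X$ or known to client $q$. If there is none, the score is the list length plus one.

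### 3.4 Step 4: One Integer per Client

We now remove the hashes and tables. Given $\alpha\in(0,1)$, put $T=\lceil6Q(\ell+1)/\alpha\rceil$ and $k_0(t)=1$. Define recursively
$$M_j=Q\sum_{i\le j}k_i(T),\qquad k_{j+1}(t)=M_j(1+\ell M_j)(Q+1)^t,$$
and put $\Lambda=\lceil2QM_\ell/\alpha\rceil$. The shared randomness is a uniform $t\in\{0,\dots,T-1\}$.

For $S\subseteq\mathcal X$, let $\nu_q(S)$ be the number of examples of client $q$ in $S$, and let $\sigma_q(S)$ be the sum of their labels, both divided by $N$. Client $q$ proceeds as follows.

1. For each $j=0,\dots,\ell$, choose $k_j(t)$ cells of depth $j$, with repetition allowed, whose union $U_{q,j}$ maximizes $\nu_q$.
2. List the chosen cells by decreasing depth. The *region* of a cell is that cell minus all earlier ones.
3. If $x$ lies in the region $S$ of a cell of depth $j$, send
$$s_q(x)=\Lambda^j\lfloor\Lambda\,\sigma_q(S)\rfloor.$$

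**Theorem 3 (Learning by Adding Integers).** *The scores have $O_{\ell,Q}(1/\alpha)$ bits. Let $f_t=\operatorname{sgn}\sum_qs_q$. For arbitrary lists $\mathcal D_1,\dots,\mathcal D_Q$, each of length at most $N$, and every $h\in\mathcal H$,*
$$\mathbb E_t\operatorname{err}(f_t)\le\operatorname{err}(h)+\alpha N.$$
*For all $N\ge N_0(\mathcal H,Q,\alpha)$, the excess risk is at most $2\alpha$ for every federation.*

The proof is in Appendix A.

### 3.5 Step 5: Differentially Private and Secure Aggregation

**Theorem 4 (Private Protocols).** *Let $\alpha,\epsilon,\delta\in(0,1)$. Excess risk at most $\alpha$ for every federation is attained by each of the following:*

(a) *an $(\epsilon,\delta)$-private additive protocol with integer scores of $O_{\ell,Q}(1/\alpha)$ bits, where $N$ is polynomial in $1/\epsilon$ and $\log(1/\delta)$ for fixed $\mathcal H$, $Q$ and $\alpha$;*

(b) *an $(\epsilon,\delta)$-private one-shot finite protocol, where $N$ is polynomial in $(Q(\ell+2)/\alpha)^{\ell+1}$, $L$, $1/\epsilon$ and $\log(1/\delta)$.*

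The proof is in Appendix B.

**Remark 3 (Encrypted Inference).** In (a), the server performs $Q-1$ integer additions and one comparison. The sum can be formed by secure aggregation [20] or under homomorphic encryption. The privacy guarantee does not rely on either.

### 3.6 Step 6: Necessity of Finite Littlestone Dimension

**Theorem 5 (Impossibility).** *Suppose $L=\infty$. For every $N$ and every finite or additive protocol for three clients, some federation gives excess risk greater than $10^{-8}$.*

The proof is in Appendix C. The constant has not been optimized.

**Remark 4 (The Role of Heterogeneity).** Theorem 5 applies to thresholds on the line, and hence to linear classifiers in every dimension. With identically distributed clients, every VC class is learned by a one-shot finite protocol. Each client sends its sample size and the prediction of its own empirical risk minimizer, and the server follows the largest client.

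### 3.7 Step 7: Near-Optimality of the Exponent

**Theorem 6 (Lower Bound on the Rate).** *For every odd $\ell\ge3$ there is a class with dual Littlestone dimension at most $\ell$ and Littlestone dimension $O(\ell\log\ell)$ for which the following holds. For every $N$ and every finite or additive protocol for two clients, some separable federation gives risk at least*
$$\tfrac1{18}\,N^{-1/(\ell-1)}.$$

The proof is in Appendix D.

**Remark 5 (Comparison with Pooled Data).** On pooled data this class can be learned, even privately, with a number of examples polynomial in $\ell$ and $1/\alpha$ [12]. Two heterogeneous clients need $(18\alpha)^{-(\ell-1)}$ examples.

### 3.8 Summary

**Theorem 7 (Characterization).** *For a binary hypothesis class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *Finite protocols learn $\mathcal H$.*
3. *Additive protocols learn $\mathcal H$.*
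4. *For all $\epsilon,\delta\in(0,1)$, the $(\epsilon,\delta)$-private additive protocols with bounded integer scores learn $\mathcal H$.*

*Proof.* Theorem 4(a) shows that 1 implies 4. The protocols in 4 are both finite and additive, so 4 implies 2 and 3. By Theorem 5, each of 2 and 3 implies 1. ∎

By [9, 10, 11], these properties are also equivalent to online learnability and to centralized private PAC learnability.

## 4 Conclusion

Scalar, one-shot, private federated classification under arbitrary heterogeneity is possible exactly for the Littlestone classes. The worst-case sample complexity at dual dimension $\ell$ is $\alpha^{-\ell+O(1)}$, and interaction can improve this exponent by at most an additive constant.

The results have several limits. The protocols are not claimed to be computationally efficient. With noisy labels, our polynomial rate uses the longer messages of Step 3, and we do not know whether one added integer can attain a polynomial rate. The lower bounds for finite protocols need a domain that is large relative to the message length. Some such condition is unavoidable, since otherwise the clients could send their data. As in [10], the domain used in Theorem 5 is of Ramsey size.

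## Appendix A. Proof of Theorem 3

Fix the lists and $h\in\mathcal H$.

**Part 1: The clients nearly agree on depths.** Let $G_j$ consist of $h$ and the hypotheses that define, as in Lemma 1(a), the cells of depth at most $j$ chosen by any client. Then $|G_j|\le1+\ell M_j$.

Let $Z_{j+1}$ be the union of the cells $A^g$ over all chosen $j$-cells $A$ and all $g\in G_j$. It is a union of at most $k_{j+1}(0)$ cells of depth $j+1$, and $Z_{\ell+1}=\emptyset$. For $j\in[\ell]$ put
$$W_j=Z_j\cup\bigcup_qU_{q,j},\qquad E_q=\bigcup_{j=1}^{\ell}(W_j\setminus U_{q,j}).$$

Let $m_{q,j}(t)\in[0,1]$ be the largest $\nu_q$-mass of a union of $k_j(t)$ cells of depth $j$. The set $W_j$ contains $U_{q,j}$ and is a union of at most $(Q+1)k_j(t)=k_j(t+1)$ such cells. Hence
$$\nu_q(W_j\setminus U_{q,j})\le m_{q,j}(t+1)-m_{q,j}(t).$$
The right side telescopes in $t$, so
$$\mathbb E_t\,\nu_q(E_q)\le\ell/T.\tag{3}$$

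**Part 2: A common partition.** The *core* of a chosen $j$-cell $A$ is $A\setminus\bigcup_{i>j}W_i$. It avoids $Z_{j+1}$, so every $g\in G_j$ is constant on it. The core is therefore contained in, or disjoint from, each chosen cell of depth at most $j$. It is disjoint from all deeper chosen cells.

It follows that cores of equal depth are equal or disjoint, and that cores of different depths are disjoint. Each nonempty core lies in a single region of each client. Thus $f_t$ and $h$ are both constant on it. There are at most $M_\ell$ nonempty cores.

Suppose $x\notin E_q$ lies in client $q$'s region of a $j$-cell $A$. For $i>j$ we have $x\notin U_{q,i}$, and hence $x\notin W_i$. So $x$ lies in the core of $A$. In particular, a point outside all cores belongs to every $E_q$.

**Part 3: The scores estimate the label sums on cores.** Let $C$ be a nonempty core of depth $j$, and let $S$ be the region of client $q$ containing it. The depth of $S$ is at most $j$.

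- If the depth is $j$, then $C$ is the core of the cell of $S$, and $S\setminus C\subseteq E_q$ by Part 2. Set $w_q(C)=\sigma_q(S)$.
- If the depth is smaller, then $C\subseteq W_j\setminus U_{q,j}\subseteq E_q$. Set $w_q(C)=0$.

Distinct cores of the first kind have disjoint regions, and cores of the second kind are disjoint. Therefore
$$\sum_C|w_q(C)-\sigma_q(C)|\le2\nu_q(E_q).\tag{4}$$
In both cases, $|\Lambda^{-j-1}s_q-w_q(C)|\le1/\Lambda$ on $C$.

**Part 4: The error bound.** Put $\sigma=\sum_q\sigma_q$. On a core $C$, the classifier $f_t$ can make more errors than $h$ only if its value is opposite to the sign of $\sigma(C)$. In that case the excess, divided by $N$, is at most
$$|\sigma(C)|\le\sum_q|w_q(C)-\sigma_q(C)|+Q/\Lambda.$$
Sum over the cores, add the examples outside all cores, and use (4). This gives
$$\frac{\operatorname{err}(f_t)-\operatorname{err}(h)}N\le3\sum_q\nu_q(E_q)+\frac{QM_\ell}\Lambda.$$
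By (3), the expectation is at most $\alpha$.

We have $|s_q|\le\Lambda^{\ell+1}$, and the recursion gives $\log M_\ell=O_{\ell,Q}(1/\alpha)$. Finally, $f_t$ is a Boolean function of at most $\ell M_\ell$ hypotheses. These functions have polynomially many patterns on $N$ points, so Result 3 gives the risk bound. ∎

## Appendix B. Proof of Theorem 4

We first record a standard closure bound (compare [18]).

**Lemma 2 (Boolean Combinations).** *Let $\mathcal F$ consist of the functions $G(h_1,\dots,h_K)$, where $h_i\in\mathcal H$ and $G$ ranges over $S$ Boolean functions. Every finite $D$ not exceeding the Littlestone dimension of $\mathcal F$ satisfies $2^D\le S(D+1)^{KL}$. Every finite $D$ not exceeding its dual dimension satisfies $2^D\le(KD+1)^\ell$.*

*Proof.* Dimension at least $D$ gives a binary query tree of depth $D$ in which every branch is realized. A deterministic online predictor follows exactly one branch. So any family of predictors that reproduces all realizable label sequences has at least $2^D$ members.

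For the first bound, combine $G$ with $K$ predictors from Result 2. For the second, apply Result 2 to the dual of $\mathcal H$ with horizon $KD$. ∎

Let $\mathcal F$ be a class of this form that contains $\mathcal H$ and every classifier the chosen protocol can output. Both of its dimensions are finite. Add a dummy point $\bot$, on which all members equal $+1$. This raises each dimension by at most one.

Apply Result 4 with $\beta=\alpha/(40Q)$. Let $n$ be its list length, and let $N$ be a multiple of $n$. Each client does the following.

1. It pads its list to length $N$ with copies of $(\bot,+1)$, shuffles it privately, and cuts it into groups of size $n$.
2. It runs the algorithm of Result 4 on each group and averages the estimates.
3. It chooses a synthetic list of at most $N$ examples from $\mathcal X\times\{\pm1\}$. The list's error counts, divided by $N$, are required to be closest to these averages in the supremum norm over $\mathcal F$, up to an additive $\beta$.
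4. It runs the chosen protocol on the synthetic list.

Changing one example changes one entry of one group. The averages are therefore $(\epsilon,\delta)$-private, and everything else is post-processing.

The expected supremum distance between the averages and the true normalized error counts is at most $2\beta$. The true list is a candidate in item 3, so the corresponding distance for the synthetic list is at most $5\beta$. Passing between true and synthetic lists, once for the output and once for the competitor, costs at most $10Q\beta=\alpha/4$. By Result 3, uniform convergence over $\mathcal F$ costs at most another $\alpha/4$ once $N\ge\operatorname{poly}(\operatorname{VC}(\mathcal F),1/\alpha)$.

For (a), use Theorem 3 with accuracy $\alpha/2$. Take $\mathcal F$ to be all Boolean functions of $\ell M_\ell+1$ hypotheses.

For (b), use Step 3 with $\theta=\alpha/(40Q^2(\ell+2))$ and collision probability at most $\alpha/4$. The server computes the thresholds $t_j$ from the total synthetic length, which is at most $QN$. By (2), the normalized excess error on the synthetic lists is at most $\alpha/4$. Take $\mathcal F=\mathcal L_M$ with $M=\lfloor2\theta^{-\ell}\rfloor$. Lemma 2 applies with $K=(\ell+1)M$ and $S\le6^K$, so both dimensions of $\mathcal F$ are polynomial in $K$ and $L$. Result 4 now gives the stated sample size. ∎

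## Appendix C. Proof of Theorem 5

Put $\kappa=1/72$ and $I=[-\kappa,\kappa]$. Call a map $\varphi:\mathbb R\to[M]$ *admissible* if it is nondecreasing and the images of $(-\infty,-\kappa)$, $I$ and $(\kappa,\infty)$ are disjoint.

**Part 1: Finite protocols cannot detect how samples interleave.** A *configuration* is a random tuple consisting of $z\in\mathbb R$, vectors $u_1,\dots,u_k\in\mathbb R^n$, and tags $e_1,\dots,e_k$ from a finite set. Its $r=kn+1$ real coordinates are almost surely distinct. Its *profile* records the tags and, separately for each $i$, the relative order of the coordinates of $(z,u_i)$.

**Lemma 3 (Order Invariance).** *Suppose the profiles of two configurations have the same law. For every $B$ there is $M$ with the following property. Consider any $B$-bit protocol on inputs from $[M]$, in which $z$ is public and party $i$ holds $(u_i,e_i)$. For some admissible $\varphi$, applied to all real coordinates, the probabilities of output $+1$ on the two configurations differ by less than $1/2$.*

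*Proof.* Choose $\zeta>0$ and an integer $S\ge3$ such that
$$\eta:=2\zeta+\frac{\pi2^B}{\ln S-1}\quad\text{satisfies}\quad r^2\eta+2\zeta\le\frac14.$$
Choose an admissible grid map $\psi:\mathbb R\to[M_0]$, with $M_0\ge r+2S$, that keeps the coordinates of each configuration distinct with probability at least $15/16$.

Colour each $r$-subset of $[M]$ by its probabilities of output $+1$, rounded to multiples of $\zeta$, under all tags and all assignments of its elements to the coordinates. The number of colours does not depend on $M$. For large $M$, Ramsey's theorem gives a monochromatic set $\Omega$ of size $M_0$. On distinct inputs from $\Omega$, the probability of output $+1$ is within $\zeta$ of a function $F$ of the tags and the order of all coordinates.

Consider two orders that differ by exchanging adjacent coordinates held by different parties. Let $F_1$ and $F_2$ be their values under the same tags. Reserve $2S$ consecutive elements of $\Omega$ for these two coordinates, and fix all other inputs. Put one coordinate at position $2s$ and the other at position $2t-1$, where $s,t\in[S]$. The resulting probability $P_{st}$ is within $\zeta$ of $F_1$ for $s>t$, and within $\zeta$ of $F_2$ for $s<t$.

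For fixed $\omega$, the pairs $(s,t)$ with output $+1$ form at most $2^B$ disjoint rectangles. Hilbert's inequality states that $|\sum_{s\ne t}a_sb_t/(s-t)|\le\pi\|a\|_2\|b\|_2$. Hence
$$\pi2^BS\ \ge\ \Big|\sum_{s\ne t}\frac{P_{st}}{s-t}\Big|\ \ge\ \big(|F_1-F_2|-2\zeta\big)\sum_{s>t}\frac1{s-t}.$$
The last sum is at least $S(\ln S-1)$, so $|F_1-F_2|\le\eta$.

Two orders with the same profile are connected by at most $r^2$ such exchanges, because every inverted pair is held by two different parties. Let $\varphi$ be $\psi$ followed by the increasing bijection onto $\Omega$. Couple the configurations so that their profiles agree. The two probabilities then differ by at most $1/4+2/16<1/2$. ∎

**Part 2: A family of federations.** Take $\rho,\rho'\in[9]$ and $|\gamma|<8$ with $|\rho-\rho'+\gamma|\ge1/2$. Define three clients on the real line.

- Client 1 has weight $1/20$ and label $+1$. It is uniform on an interval of length $1/\rho$ that contains $I$.
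- Client 2 has weight $1/20$ and label $-1$. It is uniform on an interval of length $1/\rho'$ that contains $I$.
- Client 3 has weight $18/20$ and is uniform on $[-1,1]$. Its label is $-1$ to the left of $I$, is $+1$ to the right of $I$, and has mean $\gamma/9$ on $I$.

The density of positive examples minus that of negative examples is nonpositive to the left of $I$ and nonnegative to the right. On $I$ it equals $(\rho-\rho'+\gamma)/20$. So a threshold is Bayes optimal.

Transport this federation to $\mathcal X$ by $z\mapsto x_{\varphi(z)}$, where $\varphi$ is admissible and $x_1,\dots,x_M$ come from Result 1. The optimal threshold is then realized in $\mathcal H$.

Suppose a protocol has excess risk at most $\alpha=10^{-8}$ for every federation. For a uniform $z\in I$, its output differs from $\operatorname{sgn}(\rho-\rho'+\gamma)$ with probability at most $40\alpha/|I|=1440\alpha$.

Now draw $z$ first, and centre the two intervals at $z+\xi/\rho$ and $z+\xi'/\rho'$, with $\xi,\xi'$ independent and uniform on $[-1/4,1/4]$. Both intervals contain $I$. Given $z$, each centre has density at most twice the uniform density on all permitted centres. Thus, for every admissible $\varphi$,
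$$\Pr\big(\widehat y\ne\operatorname{sgn}(\rho-\rho'+\gamma)\big)\le5760\,\alpha.\tag{5}$$

The ownership sequence $(q^1,\dots,q^N)$ has the same law in all these federations. We may therefore include it in $\omega$, give each client $N$ examples, and let it use as many as it owns. The points of client 1 are then
$$u^{(\rho)}=\big(z+(\xi+V_i)/\rho\big)_{i\le N},$$
with independent $V_i$ uniform on $[-1/2,1/2]$. Changing $\rho$ only dilates them about $z$. The points $u'^{(\rho')}$ of client 2 have the same form.

**Part 3: Finite protocols.** Use the labels of client 3 as its tag. The choices $(\rho,\rho',\gamma)=(2,1,0)$ and $(1,2,0)$ give equally distributed profiles. By (5), their probabilities of output $+1$ differ by more than $1/2$ for every admissible $\varphi$. This contradicts Lemma 3.

**Part 4: Additive protocols.** With common $z$ and $\omega$, draw independent samples for all $\rho\in[9]$, all $\rho'\in[9]$, and the sixteen values $\gamma\in\{\pm\frac12,\dots,\pm\frac{15}2\}$. Write $a(\rho)$, $-b(\rho')$ and $e(\gamma)$ for the scores of the three clients. By (5), with probability at least $1-1296\cdot5760\,\alpha>3/4$,
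$$\operatorname{sgn}\big(a(\rho)-b(\rho')+e(\gamma)\big)=\operatorname{sgn}(\rho-\rho'+\gamma)\quad\text{for all }\rho,\rho',\gamma.$$

Work on this event. If $\rho_1-\rho_1'<\rho_2-\rho_2'$, some $-\gamma$ lies strictly between these integers. Hence $a(\rho_1)-b(\rho_1')<a(\rho_2)-b(\rho_2')$. In other words, an increment of $a$ exceeds every increment of $b$ over a shorter step, and vice versa. Comparison with a step of length zero shows that $a$ and $b$ are strictly increasing.

Split the step from $3$ to $9$ into two steps of length $3$, or into six steps of length $1$. Comparing each piece with a step of length $2$ gives
$$2<\frac{a(9)-a(3)}{b(3)-b(1)}<6,\qquad2<\frac{b(9)-b(3)}{a(3)-a(1)}<6.\tag{6}$$

Define a six-bit protocol for two parties who each hold two samples. Party 1 computes $D_1$, the value of $s_1$ on its second sample minus the value on its first. Party 2 computes $D_2$ in the same way from $-s_2$. Party $i$ writes $\lfloor\log_2D_i\rfloor\bmod8$, or $0$ if $D_i\le0$. The output is $+1$ if the first number minus the second is $1$, $2$ or $3$ modulo $8$.

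Consider the two configurations
$$\big(z;\,(u^{(3)},u^{(9)}),\,(u'^{(1)},u'^{(3)})\big)\qquad\text{and}\qquad\big(z;\,(u^{(1)},u^{(3)}),\,(u'^{(3)},u'^{(9)})\big).$$
By (6), the difference of the floors lies in $\{1,2,3\}$ for the first and in $\{-1,-2,-3\}$ for the second. So the probabilities of output $+1$ differ by more than $1/2$ for every admissible $\varphi$.

However, each party's input changes in law only by a dilation about $z$, and the two inputs are independent given $z$. The profiles therefore have the same law. This contradicts Lemma 3. ∎

## Appendix D. Proof of Theorem 6

**Part 1: The class.** Write $\ell=2m+1$, and let $\mathcal X=\overline{\mathbb F}_2^{\,\ell}$, where $\overline{\mathbb F}_2$ is the algebraic closure of $\mathbb F_2$. For affine forms $g,g'$, put $h_{g,g'}(x)=1$ exactly when $g(x)=0$ and $g'(x)\ne0$. Let $\mathcal H$ consist of these functions.

Let $Y$ be a flat, that is, an affine subspace. One of the two parts into which $h_{g,g'}$ splits $Y$ is empty or lies in a proper subflat. This is the negative part if $g$ vanishes identically on $Y$ and $g'$ does not, and the positive part otherwise. By induction, $Y$ has rank at most $\dim Y$. So the dual dimension is at most $\ell$.

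Zero sets of affine forms have Littlestone dimension at most $\ell+1$, since predicting by the affine hull of the past positive points makes at most $\ell+1$ mistakes. Lemma 2 then gives $L=O(\ell\log\ell)$.

**Part 2: Two random federations.** Put $K=\lceil N^{1/(2m)}\rceil$. We work over a subfield $F$ with $p$ elements. Throughout, $o(1)$ refers to $p\to\infty$ with $N$, $\ell$ and any bound $B$ fixed.

Let $\mathcal W$ be the set of nonempty words of length at most $m$ over $[K^2]$. Let $\mathcal W'$ consist of those whose first letter is at most $K$. Words of length $m$ are *leaves*.

Client 1 has an affine form $g$ and affine maps $\lambda_u:F^\ell\to F^2$ for $u\in\mathcal W$. Client 2 has affine maps $\lambda'_u:F^\ell\to F^2$ for $u\in\mathcal W'$. For leaves $u$, define
$$A_u=\{g=0\}\cap\bigcap_{u'\preceq u}\{\lambda_{u'}=0\},\qquad A'_u=\bigcap_{u'\preceq u}\{\lambda'_{u'}=0\},$$
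where $u'$ ranges over the nonempty prefixes of $u$.

Each client has weight $1/2$. It draws a uniform leaf of its own tree and then a uniform point of the corresponding flat. Client 1 has label $+1$ and client 2 has label $-1$. We couple their forms in one of two ways.

- **Scenario $+$.** Set $\lambda_u=\lambda'_u+c_u\,g$ for $u\in\mathcal W'$. The target is $h_{g,1}$.
- **Scenario $-$.** Take a further form $g'$. Set $\lambda'_1=(g+c\,g',\ g')$, and set $\lambda'_{1u}=\lambda_u+c_u\,g'$ for $u\in\mathcal W$ with $|u|\le m-1$. The target is $h_{g,g'}$.

All forms not defined by these equations, and all coefficients $c\in F$ and $c_u\in F^2$, are independent and uniform.

With probability $1-o(1)$, every $A_u$ is a point labelled $+1$ by the target, and every $A'_u$ is a line with at most one point labelled $+1$. Discard the other outcomes and delete these points from the lines. The resulting federations are separable. These changes alter all probabilities by $o(1)$, so we analyse the unmodified experiment.

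**Part 3: Conditioning on the query.** In scenario $+$, condition on the query coming from client 1 through a leaf in $\mathcal W'$. In scenario $-$, condition on its coming from client 2 through a leaf that begins with $1$. Each event has probability $1/(2K)$. By the symmetry of the trees, we may take the leaf to be $1^m$.

Up to total variation $o(1)$, the query $x$ is uniform on $F^\ell$ and independent of the linear parts of all forms. The following forms vanish at $x$:

- $g$;
- $\lambda'_{1^i}$ for $1\le i\le m$;
- $\lambda_{1^i}$ for $1\le i\le m-1$;
- $\lambda_{1^m}$, in scenario $+$ only.

Every other scalar form held by a client is nonzero at $x$ with probability $1-o(1)$. Divide each such form by its value at $x$, which does not change the flats. Two coupled forms have the same value at $x$, because they differ by a multiple of a form that vanishes there. The division therefore preserves the joint law of the linear parts.

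Every form now has a fixed value, $0$ or $1$, at $x$. So the flats of client $i$ are determined by $x$ and the matrix $\Gamma_i$ whose rows are the linear parts of its forms. Each $\Gamma_i$ is uniform.

In both scenarios the dependence between $\Gamma_1$ and $\Gamma_2$ has the same shape. One client holds a uniform matrix $\Gamma$. The other holds $(w,\ \Gamma+\mathbf c\,w)$, where the row $w$ and the column $\mathbf c$ are uniform and independent of each other and of $\Gamma$. All remaining rows are independent. The row $w$ is the linear part of $g$ in scenario $+$, and of $g'$ in scenario $-$.

**Part 4: The protocol cannot detect this dependence.** We claim that all real functions $f_1,f_2$ satisfy
$$\big|\operatorname{Cov}\big(f_1(\Gamma_1),f_2(\Gamma_2)\big)\big|\le p^{-1/2}\,\|f_1\|_2\,\|f_2\|_2.\tag{7}$$
Average out the independent rows, and let $f$ be a function of $\Gamma$ with mean zero. Expand $f$ in additive characters, indexed by nonzero matrices $\Xi$ of the same size as $\Gamma$. Conditional expectation given $(w,\Gamma+\mathbf c\,w)$ keeps exactly the characters with $\Xi w^T=0$. For each $\Xi\ne0$, this has probability at most $1/p$ over $w$. By Parseval's identity, the conditional expectation has norm at most $p^{-1/2}\|f\|_2$. The Cauchy–Schwarz inequality gives (7).

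Fix $x$, $\omega$, the ownership sequence, and the auxiliary randomness with which the clients sample from their flats. Sampling from an empty flat returns an arbitrary point. Each client's list is now a function of its own matrix. We compare the true law of $(\Gamma_1,\Gamma_2)$ with the product of its marginals.

For a finite protocol, the event $\widehat y=1$ is a union of at most $2^B$ disjoint rectangles. By (7), its probability changes by at most $2^Bp^{-1/2}=o(1)$.

For an additive protocol, the event is $s_1>-s_2$. Rank all possible values of $s_1$ and $-s_2$ together, and write the ranks with $O(\log p)$ binary digits. Partition the event according to the first digit at which the two ranks differ. For a given digit, the corresponding part is a union of rectangles $S_\pi\times S'_\pi$, indexed by the common prefix $\pi$. The sets $S_\pi$ are pairwise disjoint, and so are the sets $S'_\pi$. By (7), the probability of this part changes by at most
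$$p^{-1/2}\sum_\pi\sqrt{\Pr(S_\pi)\Pr(S'_\pi)}\le p^{-1/2}.$$
The total change is $O(p^{-1/2}\log p)=o(1)$.

**Part 5: Conclusion.** Once $\Gamma_1$ and $\Gamma_2$ are independent, the two scenarios differ only in the value of $\lambda_{1^m}$ at $x$. This affects the protocol's input only if client 1 draws a training example from the leaf $1^m$. That has probability at most $N/(2K^{2m})\le1/2$.

The correct outputs in the two scenarios are opposite, so the two conditional error probabilities sum to at least $1/2-o(1)$. In one scenario, the average risk is therefore at least $1/(8K)-o(1)$. For large $p$, some separable federation has risk at least
$$\frac1{9K}\ge\frac1{18}\,N^{-1/(\ell-1)}.\qquad∎$$
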